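# A SHARP SMOOTHNESS THRESHOLD FOR CERTIFIED COUPLING COORDINATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The distortion of an additive coupling stack can be certified by multiplying the bi-Lipschitz bounds of its layers. A cap on this product may exclude a well-conditioned coordinate map at every depth. We determine how much smoothness prevents this. For blocks of sizes $k\ge l$ in dimension $k+l\ge3$, with orthogonal mixing between layers, the threshold is
$$s_*=1+\frac{2l}{\max\{k,4\}}.$$
For $s>s_*$, every $C^s$ diffeomorphism with unit Jacobian determinant can be approximated on any compact set under a cap that does not depend on the accuracy. For $s<s_*$, this fails for some $C^s$ maps arbitrarily close to the identity. Mixing is unnecessary when $k\ge4$. For equal blocks, the threshold is therefore three derivatives in every even dimension from eight onward. The construction for $k\ge4$ stores the target in a Reed–Muller code and decodes it locally with near-identity couplings. The matching obstruction comes from volume preservation, which limits the effect of fine detail in a conditioner on coarse motion.

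## 1 INTRODUCTION

An invertible change of coordinates can make a representation easier to predict without losing information. In *Certified Coordinate Adaptation for Finite-Capacity Latent Dynamics Learners* (Anonymous, 2027), a stack $H$ of additive couplings turns a learner class $\mathcal G$ into $H^{-1}\mathcal GH$. Its distortion is controlled by the constraint
$$B:=\prod_j\rho(L_j)\le\kappa,\qquad \rho(L)=\tfrac12\big(\sqrt{L^2+4}+L\big),\tag{1}$$
where $L_j$ bounds the Lipschitz constant of the $j$th conditioner. That work notes that $B$ only bounds the true distortion from above. Such slack would be harmless if a well-conditioned target always had some other factorization with bounded $B$. How smooth must a coordinate map be for one finite certificate to suffice at every accuracy?

We study this question with unlimited depth and arbitrary Lipschitz conditioners, so that the certificate is the only restriction. There are three results.

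**Sufficiency.** Above $s_*$, every map with unit Jacobian determinant is certifiable on compact sets. The required cap tends to one as the map approaches the identity.

**A matching obstruction.** Below $s_*$, some maps with true distortion arbitrarily close to one are excluded by every finite cap.

**A consequence for prediction.** The same exponent determines when conjugacy to polynomial dynamics guarantees zero approximation error under a finite cap.

## 2 Related Work

**Density of couplings and shears.** Additive couplings are due to Dinh et al. (2015), and Behrmann et al. (2021) give layerwise stability bounds. Density theorems are known for coupling networks (Teshima et al., 2020), measure-preserving networks (Zhu et al., 2022) and Hamiltonian shears (Berger & Turaev, 2022). They do not bound (1) as the error vanishes. Koehler et al. (2021) and Lee et al. (2021) study conditioning when the target is a distribution.

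**Finite budgets.** Bartlett et al. (2018) factor smooth maps into unrestricted near-identity blocks, and we use their dilation path. The closest framework is that of Cheng et al. (2026). They identify the minimal time for approximation by flows with a sub-Finsler distance, compute it for one-dimensional ReLU flows, and prove finiteness for sufficiently smooth targets with a ReLU control family. Our question is when the analogous distance for couplings is finite.

With mixing, each Fourier mode of a divergence-free field generates a coupling. The argument of Barron (1993) then handles flows of compactly supported $C^s$ fields on $\mathbb R^d$ for $s>1+d/2$. Our exponent never exceeds three and is optimal. We know of no earlier sharp threshold for couplings.

**Sources of the techniques.** Counting obstructions to superposition go back to Vitushkin (1954) and Kolmogorov & Tikhomirov (1959). We combine counting with Maurey's sampling argument (Pisier, 1981) and a div–curl integration by parts. Producing slow motion from fast oscillations is familiar from Nash (1954) and geometric control, and Lemma 1 is a form of the standard high-order commutator formulas.

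Decoding along lines comes from instance hiding and private information retrieval (Beaver & Feigenbaum, 1990; Chor et al., 1998). Yarotsky (2018) stores coefficients in networks by bit extraction, without a stability constraint. Parhi & Unser (2023) use the $k$-plane transform for shallow networks.

## 3 Problem Formulation and Certified Approximation

### 3.1 Layers and mixing

Write $z=(a,b)\in\mathbb R^k\times\mathbb R^l$, with $k\ge l\ge1$ and $d=k+l\ge3$. A *layer* is a map $(a,b)\mapsto(a,b+t(a))$ or $(a,b)\mapsto(a+t(b),b)$ with $t$ Lipschitz. A *stack* is a finite composition of layers. We set $L_j=\operatorname{Lip}(t_j)$ and let $\mathcal H_\kappa$ be the stacks satisfying (1).

*With mixing*, each layer may also be conjugated by an orthogonal matrix. This corresponds to the optional refinement in Anonymous (2027, Appendix C.1). Inserting orthogonal matrices between layers produces such a stack followed by one orthogonal matrix. For orientation-preserving targets this last matrix is a rotation, which is a product of boundedly many bounded linear layers. It therefore does not affect finiteness of the certificate.

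### 3.2 Certifiable maps

A map is **certifiable on a compact set $Q$** if it is a uniform limit on $Q$ of members of $\mathcal H_\kappa$ for one finite $\kappa$. Since $\log\rho(L)=\operatorname{arsinh}(L/2)$,
$$2\log B\le\sum_jL_j\le B.\tag{2}$$
A bounded certificate is thus equivalent to a bounded sum of Lipschitz constants. Stacks preserve volume and orientation, so we consider targets with $\det\nabla F=1$. A map is *supported* in a set if it is the identity outside that set.

## 4 Approximation Guarantee and Smoothness Boundary

**Theorem 1 (Smoothness threshold).** *Let $s_*=1+2l/\max\{k,4\}$.*

*(a) Let $s>s_*$ and allow mixing. Every $C^s$ diffeomorphism $F$ of $\mathbb R^d$ with $\det\nabla F=1$ is certifiable on every compact set. Any prescribed $\kappa>1$ suffices if $F$ is supported in the unit ball and $\|F-\mathrm{id}\|_{C^s}$ is small enough. Without mixing, these statements hold for $s>1+2l/k$, which is the same condition when $k\ge4$.*

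*(b) Let $1\le s<s_*$ and $\delta>0$. There is a $C^s$ diffeomorphism $F$ supported in the unit ball, with $\det\nabla F=1$ and $\|F-\mathrm{id}\|_{C^s}\le\delta$, that is not certifiable on any neighborhood of the origin, even with mixing.*

**Where the exponent comes from.** The following count is informal, and Appendix A contains the proofs. A perturbation at frequency $N$ has $N^d$ coefficients of size $N^{-s}$. A conditioner at frequency $K\ge N$ stores $K^k$ numbers and moves points by $1/K$. Because its motion is divergence-free, it changes averages at scale $1/N$ by only $N/K^2$. If $n$ conditioners share the budget with random signs, we need
$$nK^k\gtrsim N^d,\qquad NK^{-2}n^{-1/2}\gtrsim N^{-s}.$$
The choice $n=1$ gives $s=1+2l/k$, and the choice $K=N$ gives $s=1+l/2$. The threshold is the smaller value. Vitushkin's count uses $1/K$ in place of $N/K^2$ and suggests the smaller exponent $d/k$.

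**Why a code appears.** In the first regime, a conditioner reading $a$ must retrieve a coefficient indexed by the coarse position of $b$. A preceding layer can shift $a$ according to that index. It cannot erase the fine digits already in $a$, since this would destroy the inverse Lipschitz bound. Every address is therefore offset by digits that cannot be removed. Local decoding recovers the coefficient whatever this offset is.

**Prediction error.** Let $Q$ be the closed unit ball and $\mathcal P_p^d$ the polynomial maps of degree at most $p$. Allow mixing, and put
$$\mathcal E_{\kappa,p}(T)=\inf_{H\in\mathcal H_\kappa,\ g\in\mathcal P_p^d}\|H^{-1}gH-T\|_{L^2(Q)}.$$

**Corollary 1 (Finite caps and polynomial learners).** *If $T=F^{-1}gF$ with $g\in\mathcal P_p^d$ and $F$ as in Theorem 1(a), then $\mathcal E_{\kappa,p}(T)=0$ for some finite $\kappa$. If $F$ is as in Theorem 1(b) and $\tau$ is translation by $3e_1$, then $\mathcal E_{\kappa,p}(F^{-1}\tau F)>0$ for all finite $\kappa$ and $p$.*

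## 5 The Threshold Stops Growing at Dimension Eight

Table 1 evaluates the theorem. The six-dimensional charts of Anonymous (2027) fall in the third row. Equal splits of its 16-, 32- and 320-dimensional representations fall in the fourth.

Table 1: Smoothness thresholds. Intervals are proved bounds.

| Dimension | Blocks | With mixing | Without mixing |
|---|---|---|---|
| 3 | $(2,1)$ | $3/2$ | $[3/2,2]$ |
| 4 | $(2,2)$ | $2$ | $[2,3]$ |
| 6 | $(3,3)$ | $5/2$ | $[5/2,3]$ |
| $2k\ge8$ | $(k,k)$ | $3$ | $3$ |
| $d\ge5$ | $(d-1,1)$ | $1+2/(d-1)$ | $1+2/(d-1)$ |

## 6 Discussion and Conclusion

Above the threshold, higher accuracy never requires an unbounded certificate. Below it, the certificate can diverge for a target whose true distortion is arbitrarily close to one. This is a statement about smoothness classes, and individual rough maps can still be certifiable.

The obstruction applies to every valid choice of the bounds $L_j$, including products of spectral norms. The positive result uses exact Lipschitz constants. It transfers to conditioner families that approximate all Lipschitz maps while certifying their constants within a fixed factor. We do not claim this property for spectrally normalized tanh networks, and we give no bounds on depth or training time. The endpoint $s=s_*$, dimension two, and the unmixed threshold for $k\le3$ are not settled here.

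## REFERENCES

Anonymous. Certified coordinate adaptation for finite-capacity latent dynamics learners. Submission to ICLR, 2027.

A. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inform. Theory*, 39, 1993.

P. Bartlett, S. Evans, and P. Long. Representing smooth functions as compositions of near-identity functions with implications for deep network optimization. arXiv:1804.05012, 2018.

D. Beaver and J. Feigenbaum. Hiding instances in multioracle queries. *STACS*, 1990.

J. Behrmann, P. Vicol, K.-C. Wang, R. Grosse, and J.-H. Jacobsen. Understanding and mitigating exploding inverses in invertible neural networks. *AISTATS*, 2021.

P. Berger and D. Turaev. Generators of groups of Hamiltonian maps. arXiv:2210.14710, 2022.

J. Cheng, Q. Li, T. Lin, and Z. Shen. Deep learning and the rate of approximation by flows. arXiv:2603.15363, 2026.

B. Chor, O. Goldreich, E. Kushilevitz, and M. Sudan. Private information retrieval. *J. ACM*, 45, 1998.

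M. Costabel and A. McIntosh. On Bogovskiĭ and regularized Poincaré integral operators for de Rham complexes on Lipschitz domains. *Math. Z.*, 265, 2010. arXiv:0808.2614.

B. Dacorogna and J. Moser. On a partial differential equation involving the Jacobian determinant. *Ann. Inst. H. Poincaré Anal. Non Linéaire*, 7, 1990.

L. Dinh, D. Krueger, and Y. Bengio. NICE: Non-linear independent components estimation. *ICLR Workshop*, 2015.

F. Koehler, V. Mehta, and A. Risteski. Representational aspects of depth and conditioning in normalizing flows. *ICML*, 2021.

A. Kolmogorov and V. Tikhomirov. ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk*, 14, 1959.

H. Lee, C. Pabbaraju, A. Sevekari, and A. Risteski. Universal approximation for log-concave distributions using well-conditioned normalizing flows. arXiv:2107.02951, 2021.

J. Nash. $C^1$ isometric imbeddings. *Ann. of Math.*, 60, 1954.

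R. Parhi and M. Unser. Function-space optimality of neural architectures with multivariate nonlinearities. arXiv:2310.03696, 2023.

G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.

T. Teshima, I. Ishikawa, K. Tojo, K. Oono, M. Ikeda, and M. Sugiyama. Coupling-based invertible neural networks are universal diffeomorphism approximators. *NeurIPS*, 2020.

A. Vitushkin. On Hilbert's thirteenth problem. *Dokl. Akad. Nauk SSSR*, 1954.

D. Yarotsky. Optimal approximation of continuous functions by very deep ReLU networks. *COLT*, 2018.

A. Zhu, P. Jin, and Y. Tang. Approximation capabilities of measure-preserving neural networks. *Neural Networks*, 147, 2022.

## A Theory and Proofs

**Proof index.** Appendix A.1 proves the obstruction. Appendices A.2 and A.3 construct motions at a single scale. Appendix A.4 combines the scales to prove Theorem 1(a), and Appendix A.5 proves the corollary.

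**Conventions.** We write $\|\cdot\|_r$ for the $C^r$ norm, $[\cdot]_s$ for the top-order Hölder seminorm, and $O_r(\varepsilon)$ for a term of $C^r$ norm at most $C\varepsilon$. Constants depend on $d$ and on parameters declared fixed. The closed ball of radius $R$ is $\mathbb B_R$, and $e^Y$ is the time-one flow of $Y$.

Let $\operatorname{cost}(F)$ be the infimum of those $c$ for which $F$ is a locally uniform limit of stacks with $\sum L_j\le c$. Cost is subadditive under composition and lower semicontinuous. It is invariant under inversion and under conjugation by translations and dilations. Translations have cost zero, and $\operatorname{Lip}F\le e^{\operatorname{cost}(F)}$.

In any dimension, let $\phi_L$ be a nonnegative radial mollifier at length $L$. Subtracting the mollified Newtonian kernel from the Newtonian kernel gives $\Theta_L$ with
$$u-\phi_L*u=\Delta(\Theta_L*u),\qquad \operatorname{supp}\Theta_L\subset\mathbb B_L,\qquad\|\Theta_L\|_{L^1}\le CL^2.\tag{3}$$

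### A.1 The Obstruction

*Proof of Theorem 1(b).* Fix $s<s'<s_*$ and a budget $c_0$. Let $N$ be a large integer and $\varepsilon=N^{-s'}$.

*Step 1: a family of targets.* Choose a smooth probability density $\psi$ and a smooth divergence-free field $\beta$, both compactly supported in $(0,1)^d$, with $\beta=e_1$ near $\operatorname{supp}\psi$. For signs $\omega_c$ indexed by $c\in\{0,\dots,N-1\}^d$, let $F_\omega$ be the time-one flow of $\varepsilon\sum_c\omega_c\beta(Nz-c)$. Define
$$\mathcal A_c(H)=N^d\int\psi(Nz-c)\,(H(z)-z)\,dz.$$
Then $\mathcal A_c(F_\omega)=\varepsilon\omega_ce_1$ and $\|F_\omega-\mathrm{id}\|_s\le CN^{s-s'}$. We show that only $\exp(o(N^d))$ of these $2^{N^d}$ maps are uniform limits on $[0,1]^d$ of stacks with $\sum L_j\le c_0$.

*Step 2: frequency bands.* Take such a stack within $\varepsilon/N$ of $F_\omega$. Each layer is $z\mapsto z+f(Pz)$, where $P$ projects onto a subspace $E$ of dimension at most $k$ and $f$ takes values in $E^\perp$. Recenter the layers along the orbit of the origin, so that every $f(0)=0$. This changes the stack by a translation of size at most $\varepsilon/N$. Orbits of the cube now stay in a fixed ball. After retracting the arguments onto that ball, we may assume $\|f_j\|_0\le CL_j$.

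Fix a small $\eta>0$. Set $K_{-1}=1$ and $K_i=N^{i\eta}$ for $i\ge0$. Let $I$ be the least index with $N/K_I^2\le\varepsilon N^{-\eta}$; it is independent of $N$. With $f^{(i)}=f*\phi_{1/K_i}$, write
$$f=f^{(0)}+\sum_{i=1}^I(f^{(i)}-f^{(i-1)})+(f-f^{(I)}).$$
Call these terms bands $0,\dots,I+1$. Layers with the same $E$ compose by addition. The stack therefore becomes $H_w=\prod_j(\mathrm{id}+w_jv_j)$, with $w_j\ge0$ and $|w|:=\sum w_j\le C$.

A field $v$ in band $i$ satisfies $\operatorname{Lip}v\le2$ and $\|v\|_0\le C/K_{i-1}$. For $i\le I$, it also satisfies $\|v\|_m\le C_mK_i^m$. For $i\ge1$, equation (3) on $E$ writes its profile as a divergence in the $E$ variables of a matrix field of size $C/K_{i-1}^2$. That field is constant along $E^\perp$, so antisymmetrizing it gives
$$v=\operatorname{div}\Psi,\qquad\Psi^\top=-\Psi,\qquad\|\Psi\|_0\le C/K_{i-1}^2.$$

*Step 3: sensitivity of local averages.* Put $\alpha_i=\min\{K_{i-1}^{-1},NK_{i-1}^{-2}\}$. For a layer $j$ in band $i$, we claim
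$$|\partial_{w_j}\mathcal A_c(H_w)|\le Ce^{C|w|}\alpha_i,\qquad|\partial_{w_j}^2\mathcal A_c(H_w)|\le Ce^{C|w|}NK_{i-1}^{-2}.\tag{4}$$
Let $G$ be the composition of the later layers. Let $\tilde\psi$ be the density $N^d\psi(N\cdot-c)$ transported through the first $j$ layers. Volume preservation gives $\|\tilde\psi\|_{L^1}=1$ and $\|\nabla\tilde\psi\|_{L^1}\le Ce^{C|w|}N$. The two derivatives are
$$\int\tilde\psi\,(v_j\cdot\nabla)G\qquad\text{and}\qquad-\int(v_j\cdot\nabla\tilde\psi)\,(v_j\cdot\nabla)G.$$
For $i\ge1$, the first also equals $-\sum_{m,n}\int\Psi_{mn}\,\partial_n\tilde\psi\,\partial_mG$. Indeed, the second derivatives of $G$ cancel by antisymmetry, and mollification justifies this for Lipschitz $G$. These formulas prove (4). In particular, deleting band $I+1$ changes each $\mathcal A_c$ by $o(\varepsilon)$. Delete it.

*Step 4: random thinning.* Set $n_i=\lceil N^\eta\alpha_i^2/\varepsilon^2\rceil$, and subdivide the layers in band $i$ until $w_j\le1/n_i$. Replace the weights by independent variables $W_j\in\{0,1/n_i\}$ with means $w_j$. Every fixed exponential moment of $|W|$ is bounded, and $\operatorname{Var}W_j\le w_j/n_i$. The Efron–Stein inequality and (4) give
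$$\operatorname{Var}\mathcal A_c(H_W)\le C\sum_i\alpha_i^2/n_i=o(\varepsilon^2).$$
Replacing one weight at a time and expanding to second order gives
$$|\mathbb E\mathcal A_c(H_W)-\mathcal A_c(H_w)|\le C\sum_i\frac{N}{K_{i-1}^2n_i}=o(\varepsilon).$$
Here a summand is at most $\varepsilon N^{-\eta/2}$ if $K_{i-1}\ge N$, and at most $N\varepsilon^2$ otherwise. By Markov's inequality, some realization has $|W|\le C$ and
$$N^{-d}\sum_c|\mathcal A_c(H_W)-\varepsilon\omega_ce_1|^2=o(\varepsilon^2).\tag{5}$$
It has at most $Cn_i$ nontrivial layers in band $i$. All these estimates are uniform in $\omega$ and in the stack.

*Step 5: counting.* On a bounded domain in $\mathbb R^k$, the logarithm of the uniform $\zeta$-covering number of the unit $C^m$ ball is $O(\zeta^{-k/m})$ (Kolmogorov & Tikhomirov, 1959). Take $m$ large and also discretize $E$. The fields of band $i$ then have an $\varepsilon/N$-net, on any fixed ball, of logarithmic size at most $CK_i^kN^\eta$. Replacing the retained fields by net points preserves (5). The logarithm of the number of resulting stacks is at most
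$$C\sum_{i\le I}n_iK_i^kN^\eta\le CN^{(2k+2)\eta}\max\{N^{k-2+2s'},\,N^{k(1+s')/2}\}.$$
To check this, put $K_*=N^{(1+s')/2}$ and note that $K_{I-1}\le N^{\eta/2}K_*$. The function $K^k\min\{K^{-2},N^2K^{-4}\}\varepsilon^{-2}$ is nondecreasing on $[1,N]$, since $k\ge2$, and is a monomial on $[N,K_*]$. Its values at $N$ and $K_*$ are the two displayed terms.

Both exponents are below $d$ because $s'<s_*$. For small $\eta$, there are thus $\exp(o(N^d))$ stacks. By (5), each determines all but $o(N^d)$ of the signs. This proves the claim of Step 1.

*Step 6: one map for all budgets.* Assume $\delta$ is small. Choose disjoint cubes $Q_n\subset\mathbb B_1$ shrinking to the origin. By rescaling and taking $N$ large, we obtain $F_n$ supported in $Q_n$, with $\|F_n-\mathrm{id}\|_s\le2^{-n}\delta$, that is not a limit on $Q_n$ of stacks with $\sum L_j\le n$. Take $F=\mathrm{id}+\sum_n(F_n-\mathrm{id})$. □

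### A.2 Realizing Brackets

Write $[v,w]=(v\cdot\nabla)w-(w\cdot\nabla)v$ and $X^{ij}_h=(\partial_jh)e_i-(\partial_ih)e_j$. The coordinates $z_1,z_2$ belong to $a$, and $z_d$ belongs to $b$. A *product function* has the form $f(a)g(b)$. For $i\in\{1,2\}$,
$$X^{id}_{fg}=[fe_d,ge_i].\tag{6}$$
For any smooth function $A$,
$$\sum_{\vartheta\in\{0,\pi/2\}}\big[X^{2d}_{A\sin(z_d+\vartheta)},\ \cos(z_d+\vartheta)e_1\big]=X^{12}_A.\tag{7}$$
Indeed, with $x=z_d+\vartheta$, the summand is $\sin^2x\,(\partial_2A)e_1-\cos^2x\,(\partial_1A)e_2-\sin x\cos x\,X^{2d}_{\partial_1A}$.

**Lemma 1 (Brackets at small cost).** *For each fixed $n\ge3$ there is $r$ with the following property. Let $K$ be large, and let $V=\sum_\nu[Y_\nu,X^{i_\nu d}_{f_\nu g_\nu}]$ have a bounded number of terms, with $i_\nu\in\{1,2\}$. Suppose that:*

- *$Y_\nu$, $f_\nu(a)$ and $g_\nu(b)$ have bounded $C^r$ norms;*
- *$f_\nu$ and $g_\nu$ vanish when their arguments have norm above $R\ge1$;*
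- *$Y_\nu$ is divergence-free, and $\operatorname{cost}(e^{tY_\nu})\le C(|t|+1/K)$ for $|t|\le1$.*

*Then, for $0\le t\le K^{-3}$, some volume-preserving diffeomorphism $G$ supported in $\mathbb B_{4R}$ satisfies $\operatorname{cost}(G)\le C/K$ and $G=e^{tV}+O_4(K^{-n})$.*

*Proof.* By (6), $V$ is a homogeneous cubic Lie polynomial $\mathfrak L$ in the fields $Y_\nu$, $f_\nu e_d$ and $g_\nu e_{i_\nu}$. Consider the free nilpotent Lie group of step $n$ on corresponding symbols. Their one-parameter subgroups generate it, so $\exp\mathfrak L$ equals a finite word $\mathsf w$ in these subgroups.

Let $\pi_f$ delete all the $f$ letters, and let $\pi_g$ delete all the $g$ letters. These are commuting idempotent homomorphisms on words, and both send $\exp\mathfrak L$ to the identity in the nilpotent group. Replace $\mathsf w$ by $\mathsf w\,\pi_f(\mathsf w)^{-1}$, and then do the same with $\pi_g$. The new word still represents $\exp\mathfrak L$, and it cancels completely after either deletion.

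Put $\tau=t^{1/3}$. Substitute $\tau$ times each field for its symbol, composing the flows so that their pullback operators follow the word. The resulting map $G$ has cost at most $C/K$. The identity in the nilpotent group says that $G$ and $e^{\tau^3V}$ have the same Taylor coefficients in $\tau$ through order $n$. For large $r$, Taylor's theorem gives the error bound.

Near any point outside $\mathbb B_{4R}$, either all $f_\nu$ or all $g_\nu$ vanish on a unit ball. The orbit moves only $O(1/K)$, so the word cancels and $G$ fixes that point. □

### A.3 Motion at a Single Scale

From now on, let $\gamma=2l/k$ without mixing and $\gamma=\min\{2l/k,\,l/2\}$ with mixing. In both cases $\gamma\le2$.

**Proposition 1 (Synthesis).** *For fixed $M\ge1$ there are $r$ and $C$ such that the following holds. Suppose*
$$K\ge C,\qquad1\le R\le K^M,\qquad K^{-M}\le\varepsilon\le K^{-16}R^{-\gamma}.$$
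*If $h$ vanishes outside $\mathbb B_R$ and $\|h\|_r\le\varepsilon$, then some volume-preserving diffeomorphism $G$ supported in $\mathbb B_{CR}$ satisfies*
$$\operatorname{cost}(G)\le CK^{-1/2},\qquad G=\mathrm{id}+X^{12}_h+O_4(\varepsilon/K).$$

*Proof.* If fields have total $C^5$ norm $O(\varepsilon)$, composing their flows adds the fields up to $O_4(\varepsilon^2)$. We may therefore treat parts of $h$ separately. A partition of unity, split into $8^d$ classes, reduces us after translation to
$$h=\sum_{j\in\mathcal J}h_j,\qquad\mathcal J=8\mathbb Z^d\cap[-CR,CR]^d,$$
with $\operatorname{supp}h_j\subset j+(-1,1)^d$ and $\|h_j\|_r\le C\varepsilon$. Write $j=(j_a,j_b)$. Fix a smooth product function $\zeta_0$, equal to one on $[-1,1]^d$ and supported in $(-2,2)^d$.

**The case $\gamma=2l/k$: local decoding, without mixing.**

*Step 1: one symbol per cell.* Fourier expansion on $j+[-2,2]^d$ gives
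$$h_j(z)=C\varepsilon\sum_\xi c_{j\xi}\,w_\xi(z-j),\qquad|c_{j\xi}|\le1.$$
Each $w_\xi$ is $(1+|\xi|)^{-r}\zeta_0$ times a product of sines and cosines of frequency $\xi$. For large $r$, we have $\sum\|w_\xi\|_6\le C$, and the terms with $|\xi|>K^{1/(2d)}$ contribute $O(1/K)$ to this sum. Discard them, leaving $O(K^{1/2})$ terms.

Choose a prime $q\in[K,2K]$ and round each coefficient to the form $\cos(2\pi y/q)$ with $y\in\mathbb F_q$. The total error in $h$ is $O_5(\varepsilon/K)$. It now suffices, for each remaining $w=w_\xi$, to realize the flow of $C\varepsilon X^{12}_{h'}$ at cost $C/K$ and with error $O_4(\varepsilon/K^2)$, where
$$h'(z)=\sum_j\cos(2\pi y_j/q)\,w(z-j).$$

*Step 2: encoding.* Let $\mu$ be the least integer with $K^{\mu-1}\ge R^{l/k}$, so that $1\le\mu\le M+2$. The grid $\{0,\dots,\lfloor(q-2)/(k\mu)\rfloor\}^{k\mu}\subset\mathbb F_q^{k\mu}$ has at least $K^kR^l/C$ points. For large $K$, we can assign distinct grid points $x(j_b)$ to the $O(R^l)$ indices $j_b$.

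For each $j_a$, tensor-product interpolation gives a polynomial $P_{j_a}$ over $\mathbb F_q$, of total degree at most $q-2$, with $P_{j_a}(x(j_b))=y_j$. Since $\sum_{t\in\mathbb F_q}t^m=0$ for $0\le m\le q-2$,
$$-\sum_{t\ne0}P_{j_a}\big(x(j_b)+tu\big)=y_j\qquad\text{for every }u\in\mathbb F_q^{k\mu}.\tag{8}$$

*Step 3: addresses without carries.* Dilate space by
$$\Lambda=K^4(2q)^\mu\le CK^6R^{l/k},$$
and put $W(z)=\sum_jw(z/\Lambda-j)$. This is a product function.

For $n\in\mathbb Z^k$, let $\operatorname{dig}n\in\{0,\dots,2q-1\}^{k\mu}$ list the base-$2q$ digits of its coordinates modulo $(2q)^\mu$. Let $c_\nu$ run through the points $K^2(n_0+2n_1)$, where $n_0\in\{0,1\}^k$ and $n_1\in[0,(2q)^\mu)^k$ is an integer vector with all digits in $\{0,q\}$. There are boundedly many such points. Every point of $K^2\mathbb Z^k$ is uniquely $c_\nu+2K^2n$ with all digits of $n$ below $q$.

Take a smooth partition of unity at scale $K^2$, supported in the cubes of half-side $3K^2/4$ about these lattice points. Let $\chi_\nu(a)$ be the sum of its members in class $\nu$. Then $\sum_\nu\chi_\nu=1$.

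*Step 4: queries.* Fix $\nu$. For $t\in\mathbb F_q\setminus\{0\}$, use disjoint smooth bumps to define two conditioners.

- On $\Lambda(j_b+[-3,3]^l)$, let $\psi_t(b)=2K^2o$, where $o\in[0,(2q)^\mu)^k$ is the integer vector whose digits are $x(j_b)/t$, represented in $\{0,\dots,q-1\}$.
- For every point $c_\nu+2K^2n$ in $\Lambda(j_a+[-3,3]^k)$, with $n\in\mathbb Z^k$, let $f_t(a)$ be constant on the cube of half-side $4K^2/5$ about it. Its value lies in $[0,2\pi)$ and is congruent to $-2\pi P_{j_a}(t\operatorname{dig}n)/q$.

All their derivatives of fixed positive order are $O(K^{-2})$. The map
$$S_t(z)=z+f_t\big(a+\psi_t(b)\big)e_d$$
consists of three layers. The composition $S$ of all the $S_t$ therefore has cost $O(q/K^2)=O(1/K)$. By the chain rule and Grönwall's inequality, the derivatives of $S^{\pm1}$ of each fixed positive order are bounded.

Consider a point near $\operatorname{supp}(\chi_\nu W)$ in cell $j$, with $a$ in the cube about $c_\nu+2K^2n$. Its total displacement is at most $2\pi q\ll\Lambda$, so each $\psi_t$ is constant along its orbit. The digits of $n$ and $o$ are below $q$, so adding them produces no carries. Hence
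$$t\operatorname{dig}(n+o)\equiv x(j_b)+t\operatorname{dig}n\pmod q.$$
By (8), $S$ is locally a translation in $z_d$ by an amount congruent to $2\pi y_j/q$ modulo $2\pi$.

*Step 5: from phase to motion.* Let $Y^+_{\nu\vartheta}$ be the pullback of $\cos(z_d+\vartheta)e_1$ by $S$. Define $Y^-_{\nu\vartheta}$ in the same way from the polynomials $-P_{j_a}$. Their flows are layers conjugated by a map of cost $O(1/K)$, so Lemma 1 applies to them. Near $\operatorname{supp}(\chi_\nu W)$ in cell $j$,
$$\tfrac12(Y^+_{\nu\vartheta}+Y^-_{\nu\vartheta})=\cos(2\pi y_j/q)\cos(z_d+\vartheta)e_1.$$
Equation (7) now gives the exact identity
$$\frac12\sum_{\nu,\vartheta,\pm}\big[X^{2d}_{\chi_\nu W\sin(z_d+\vartheta)},\,Y^\pm_{\nu\vartheta}\big]=X^{12}_{h'(\cdot/\Lambda)}.$$
In the dilated coordinates, the required flow time is $C\varepsilon\Lambda^2\le CK^{-4}\le K^{-3}$. Apply Lemma 1 and undo the dilation. This multiplies the $C^4$ error by at most $\Lambda^3$. Since $\Lambda$ and $1/\varepsilon$ are bounded by fixed powers of $K$, a sufficiently high order in the lemma makes the error $O_4(\varepsilon/K^2)$.

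**The case $\gamma=l/2$: random signs, with mixing.**

*Step 1: modulation.* Let $\sigma_j=\sigma'(j_a)\sigma''(j_b)$, where all factors are independent uniform signs. Put
$$A=\varepsilon^{-1}\sum_j\sigma_jh_j,\qquad\zeta=\sum_j\sigma_j\zeta_0(\cdot-j),\qquad Z_\vartheta=X^{2d}_{A\sin(z_d+\vartheta)}.$$
The function $\zeta$ is a product function and equals $\sigma_j$ near $\operatorname{supp}h_j$. By (7),
$$\sum_\vartheta\big[Z_\vartheta,X^{1d}_{\zeta\sin(z_d+\vartheta)}\big]=\varepsilon^{-1}X^{12}_h.\tag{9}$$

*Step 2: decomposition into layers.* For $Z=Z_\vartheta$ and a $k$-dimensional subspace $E$, set $Z_E(u)=\int_{E^\perp}Z(u+v)\,dv$ for $u\in E$. With $dE$ the invariant probability measure,
$$Z(z)=c_{k,l}\int P_{E^\perp}\big((-\Delta)^{l/2}Z_E\big)(P_Ez)\,dE.\tag{10}$$
Without $P_{E^\perp}$, this is Fourier inversion in polar form, because $\widehat{Z_E}=\widehat Z|_E$. The projection changes only the constant. Indeed, $\widehat Z(\xi)\perp\xi$, and the average of $P_{E^\perp}$ over $E\ni\xi$ is $\frac l{d-1}P_{\xi^\perp}$.

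Each integrand in (10) generates a layer and has Lipschitz constant at most $C\|Z_E\|_{l+2}$. Riemann sums and the Lie–Trotter formula therefore give
$$\operatorname{cost}(e^{tZ})\le C|t|\int\|Z_E\|_{l+2}\,dE.$$

*Step 3: cancellation.* An affine $l$-plane meets $O(R^l)$ cells. At each point, a derivative of $Z_E$ of order at most $l+3$ is thus a sum of $O(R^l)$ bounded terms with signs $\sigma_j$. Khintchine's inequality, applied to $\sigma'$ and then to $\sigma''$, bounds its $L^m$ norm in probability by $C_mR^{l/2}$. Take $m=kM+1$. Integration over the support and Sobolev embedding give
$$\mathbb E\|Z_E\|_{l+2}\le CR^{l/2+k/m}\le CKR^{l/2}.$$
Choose signs for which this bound holds after integrating over $E$ and summing over $\vartheta$. Apply Lemma 1 to (9), with $Y_\vartheta=Z_\vartheta/(KR^{l/2})$ and $t=\varepsilon KR^{l/2}\le K^{-15}$. □

### A.4 Combining the Scales

By decreasing $s$, assume that it is a noninteger in $(1+\gamma,4)$. For a compactly supported map, define
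$$|F|=\inf R^{s-1}[F-\mathrm{id}]_s,$$
where $R$ ranges over the radii of balls containing its support. This size is invariant under translations and dilations, and $\operatorname{Lip}(F-\mathrm{id})\le C|F|$.

**Lemma 2 (Reducing one scale).** *There are $r$ and $\theta\in(0,1)$ such that the following holds for small $\delta$ and all $N\ge1$. Let $F=\mathrm{id}+u$ preserve volume and be supported in $\mathbb B_{2N}$, with $\|\nabla u\|_r\le\delta N^{1-s}$. Put $\lambda=\delta N^{1+\gamma-s}$. Then $F=U\circ G$, where both factors are compactly supported and preserve volume, and*
$$\operatorname{cost}(G)\le C\lambda^\theta,\qquad|U|\le C\delta\lambda^\theta.$$

*Proof. Step 1: reduction to one plane.* Put $\varepsilon_0=\delta N^{1-s}$. For large $L$, set $\bar u=\phi_L*u$ and $w=\Theta_L*u$. By (3),
$$u-\bar u=\Delta w=\sum_{i\ne j}X^{ij}_{\partial_jw_i}+\nabla\operatorname{div}w,\qquad\|\nabla w\|_r\le CL^2\varepsilon_0.$$
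Since $\det(I+\nabla u)=1$, the last term of the identity is $O_4(L^2\varepsilon_0^2)$.

Linear layers generate $SL_d(\mathbb R)$. Choose products $A_\nu$ of such layers for which the bivectors $A_\nu e_1\wedge A_\nu e_2$ form a basis. Now multiply every conditioner in these products by $1/L$. The determinant of the resulting family is a nonzero polynomial in $1/L$. For large $L$, the family is therefore still a basis, with coordinate functionals bounded by a power of $L$. Also, $\operatorname{cost}(A_\nu)\le C/L$.

Identify bivectors with antisymmetric matrices $J$. A linear map $A$ pushes $J\nabla h$ forward to $AJA^\top\nabla(h\circ A^{-1})$. Expanding in our basis thus gives
$$u=\bar u+\sum_\nu(A_\nu)_*X^{12}_{h_\nu}+O_4(L^2\varepsilon_0^2),\qquad\|h_\nu\|_r\le\varepsilon:=L^c\varepsilon_0.$$
Here $c\ge3$ depends only on $k$ and $l$. The functions $h_\nu$ vanish outside $\mathbb B_R$, where $R=C(N+L)$.

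*Step 2: parameters.* Take $L=\lambda^{-1/(17c+67)}$ and $K=L^{c+4}$. Since $\gamma\le2$ and $L$ is large,
$$\varepsilon=L^{-16c-67}N^{-\gamma}\le K^{-16}R^{-\gamma}.$$
Moreover, $N\le\lambda^{-1/(s-1-\gamma)}$, so $R$ and $1/\varepsilon$ are at most $K^M$ for some $M=M(k,l,s)$. This $M$ determines $r$. Apply Proposition 1 to each $h_\nu$, conjugate by $A_\nu$, and compose. The resulting map $G$ is supported in $\mathbb B_{CR}$ and satisfies
$$\operatorname{cost}(G)\le C/L,\qquad G=\mathrm{id}+u-\bar u+O_4(\varepsilon_0L^{-4})=\mathrm{id}+O_4(\varepsilon).$$

*Step 3: the remainder.* For $U=F\circ G^{-1}$,
$$U-\mathrm{id}=(F-G)\circ G^{-1}=\bar u+O_4(\varepsilon_0L^{-4}).$$
The $L^\infty$ and $L^1$ bounds on $\nabla u$ give $[\bar u]_s\le C\varepsilon_0L^{1-s}\min\{1,N/L\}^d$. Multiply by $(CR)^{s-1}$ and use $s-1<3\le d$. This yields $|U|\le C\delta(L^{1-s}+L^{-1})$, which proves the lemma. □

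We next use Bogovskiĭ's operator in the form proved by Costabel & McIntosh (2010, Theorem 3.2 and Remark 3.5). On a bounded domain that is starlike with respect to a ball, there is a linear operator $\mathcal D$ with $\operatorname{div}\mathcal Df=f$ whenever $\int f=0$. It preserves support in the closed domain and gains one derivative in every Hölder–Zygmund space, including those of negative order. A finite partition of unity gives such an operator on a spherical shell. Correcting the Jacobian by a contraction follows Dacorogna & Moser (1990).

Set $\mathcal N(A)=1+\operatorname{tr}A-\det(I+A)$. Then $\mathrm{id}+u$ has unit Jacobian determinant exactly when $\operatorname{div}u=\mathcal N(\nabla u)$. For compactly supported $u$, we have $\int\mathcal N(\nabla u)=0$.

**Lemma 3 (Volume-preserving scale decomposition).** *Fix an integer $r\ge4$. Let $F=\mathrm{id}+u$ preserve volume and be supported in $\mathbb B_1$, with $\|u\|_s\le\delta$ small. There are volume-preserving maps $F_j\to F$ in $C^1$, with $F_{-1}=\mathrm{id}$, such that for $j\ge0$ the dilation of $F_jF_{j-1}^{-1}$ by $N=2^j$ satisfies the hypotheses of Lemma 2 with $C\delta$ in place of $\delta$.*

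*Proof.* Use an operator $\mathcal D$ that preserves support in both $\mathbb B_1$ and $\mathbb B_2$. The field $v=u-\mathcal D\operatorname{div}u$ is divergence-free, and $u=v+\mathcal D\mathcal N(\nabla u)$. Let $v_j$ be its mollification at length $2^{-j}$, using a kernel whose moments of orders one to three vanish. We solve
$$u_j=v_j+\mathcal D\mathcal N(\nabla u_j)$$
among fields supported in $\mathbb B_2$.

Fix $0<\alpha<\min\{1,s-1\}$ and a noninteger $t>r+2$. The polynomial $\mathcal N$ has no constant or linear term. For fields $u',u''$ of $C^s$ norm $O(\delta)$, the product estimate and the Piola identity give
$$\|\mathcal N(\nabla u')\|_{m-1}\le C\delta\|u'\|_m\qquad(m=s,t),$$
$$\mathcal N(\nabla u')-\mathcal N(\nabla u'')=\operatorname{div}\big(\Gamma(u'-u'')\big),\qquad\|\Gamma\|_\alpha\le C\delta.$$
Here $\Gamma$ is the identity minus the average adjugate matrix along the segment from $I+\nabla u''$ to $I+\nabla u'$. The iteration therefore preserves the bounds $\|u'\|_m\le2\|v_j\|_m$ for $m=s,t$, and it contracts in $C^\alpha$. Its fixed point gives a volume-preserving map $F_j=\mathrm{id}+u_j$, with
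$$\|u_j-u\|_\alpha\le2\|v_j-v\|_\alpha\le C\delta2^{j(\alpha-s)},\qquad\|u_j\|_t\le C\delta2^{j(t-s)}.$$
Interpolation yields $\|u_j-u_{j-1}\|_m\le C\delta2^{j(m-s)}$ for $1\le m\le r+1$. After dilation by $2^j$, the derivatives of $F_{j-1}^{\pm1}$ of these orders are bounded. The conclusion follows from $F_jF_{j-1}^{-1}-\mathrm{id}=(u_j-u_{j-1})\circ F_{j-1}^{-1}$. □

*Proof of Theorem 1(a). Step 1: small compactly supported maps.* Suppose $|F|=\delta$ is small. Rescale its support into $\mathbb B_1$, apply Lemma 3, and apply Lemma 2 to each factor. The parameters $\lambda_j=C\delta2^{-j(s-1-\gamma)}$ decay geometrically. Hence
$$\sum_j\operatorname{cost}(G_j)\le C\delta^\theta,\qquad\sum_j|U_j|^\theta\le C\delta^{\theta+\theta^2}\le\tfrac12\delta^\theta.$$
Stop at a large index $J$. The omitted factor $FF_J^{-1}$ differs from the identity by an arbitrarily small Lipschitz constant.

Apply the same procedure to every $U_j$, and continue for $n$ generations. This expresses $F$ as a finite composition of two kinds of factors. Those of the first kind have total cost at most $2C\delta^\theta$. For the others, the sum of the constants $\operatorname{Lip}(U-\mathrm{id})$ can be made at most $C2^{-n}$.

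Replace each factor of the second kind by the translation that agrees with it on the orbit of the origin. The product of all the Lipschitz constants is bounded, so the error at $z$ is at most $C2^{-n}|z|$. Letting $n\to\infty$ proves
$$\operatorname{cost}(F)\le C|F|^\theta.\tag{11}$$
Together with (2), this gives the assertion about a prescribed $\kappa>1$.

*Step 2: removing the support condition.* Suppose $\det\nabla F=1$ on $\mathbb B_3$ and $F$ is $C^s$-close to the identity there. Let $u=\chi\,(F-\mathrm{id})$, where the cutoff $\chi$ equals one on $\mathbb B_1$ and vanishes outside $\mathbb B_2$. On the shell $1\le|z|\le2$, solve
$$w=\mathcal D\big(\mathcal N(\nabla u+\nabla w)-\operatorname{div}u\big).$$
The argument of $\mathcal D$ has integral zero and is supported in the shell. The right side is a contraction on a small $C^s$ ball. The map $\mathrm{id}+u+w$ thus satisfies (11) and equals $F$ on $\mathbb B_1$.

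*Step 3: arbitrary maps.* Translate so that $F(0)=0$. The path $F(tz)/t$ joins $\nabla F(0)$ to $F$. Precede it by a path in $SL_d(\mathbb R)$ from the identity. After decreasing $s$ slightly, the combined path $F_t$ and its inverse are continuous in $C^s$ on compact sets. Choose a ball containing every $F_t(Q)$. For a fine enough partition, a rescaled Step 2 shows that each $F_{t_{i+1}}F_{t_i}^{-1}$ is certifiable on this ball. Their finite composition $F$ is therefore certifiable on $Q$. □

### A.5 Consequence for Polynomial Learners

*Proof of Corollary 1.* For the first claim, take $H_n\in\mathcal H_\kappa$ converging to $F$ uniformly on $Q\cup T(Q)$. Then, uniformly on $Q$,
$$|H_n^{-1}gH_n-T|\le\kappa\,|gH_n-H_nT|\longrightarrow\kappa\,|gF-FT|=0.$$

For the second claim, $T=F^{-1}\tau F$ equals $\tau F$ on $Q$. Suppose $H_n^{-1}g_nH_n\to T$ in $L^2(Q)$, with $H_n\in\mathcal H_\kappa$ and $g_n\in\mathcal P_p^d$. Conjugation by translations preserves $\mathcal P_p^d$, so we may assume $H_n(0)=0$. Along a subsequence, $H_n^{\pm1}\to H^{\pm1}$ locally uniformly, and both limits have finite cost.

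We have $g_nH_n-H_nT\to0$ in $L^2(Q)$. Since $H_n$ preserves volume and $H_n(Q)\supset\mathbb B_{1/\kappa}$, the coefficients of $g_n$ are bounded. A further subsequence gives $g_n\to g$, with $gH=HT$ on $Q$.

Near the origin, $g=HTH^{-1}$ preserves volume and orientation, so $\det\nabla g=1$. For small $t$, the map $z\mapsto\nabla g(0)^{-1}(g(tz)-g(0))/t$ is $C^4$-close to the identity on $\mathbb B_3$. Step 2 above shows that $g$ is certifiable near the origin. The same then holds for $F=\tau^{-1}H^{-1}gH$, contradicting Theorem 1(b). □
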